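\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short existence proof for Rosen's game under quasi-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider games whose players share a compact convex constraint. Calder\'on and Cotrina proved that an equilibrium exists when every loss function is pseudo-continuous, and quasi-convex in its player's own strategy. We obtain this theorem directly from Brouwer's fixed point theorem and the triangle inequality. No normal cone, separation theorem, set-valued map, variational inequality or continuous representation is needed. The same argument deduces the theorem from the existence of Nash equilibria in classical two-player games.

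\bigskip

\noindent\textbf{Keywords:} Generalized Nash equilibrium, Shared constraint, Quasi-convexity, Brouwer's theorem.
\end{abstract}

\section{Introduction}

In the games studied by Nash \cite{Nash}, the rivals of a player affect that player's loss but not the strategies available to him or her. Arrow and Debreu \cite{AD} allowed them to affect both. Rosen \cite{Rosen} singled out the case in which the whole strategy profile must lie in one convex set. The existence theorem of Arrow and Debreu does not apply directly to this case, because the sections of a compact convex set need not vary lower semicontinuously, see \cite[Example 3.6]{CC}.

Rosen proved existence for continuous losses that are convex in the player's own strategy (see Theorem \ref{TR}). Convexity was later replaced by pseudo-convexity (Facchinei \emph{et al.} \cite{FFP}, for smooth losses), by semi-strict quasi-convexity (Aussel and Dutta \cite{AuDu}) and by quasi-convexity (Bueno \emph{et al.} \cite{BCC}). Building on \cite{BCC}, Calder\'on and Cotrina \cite{CC} covered pseudo-continuous quasi-convex losses (see Theorem \ref{main}), and Sultana and Valecha \cite{SV} treated non-ordered preferences. All these extensions go through a variational inequality. In the non-smooth ones its operator is a set-valued map built from normal cones, and most of the work lies in establishing the properties of that map.

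We give a short proof of the theorem of Calder\'on and Cotrina, under exactly their hypotheses, in which the only result quoted is Brouwer's theorem. The outer scheme is classical: one assumes that there is no equilibrium, averages finitely many profitable deviations with continuous weights, and takes a fixed point. It goes back to Nikaid\^o and Isoda \cite{NI} and Browder \cite{Browder}, and local deviations are combined in a related way in the theory of discontinuous games on product sets \cite{Reny,MMT}. Under a shared constraint, the average perturbs the coordinates of each player by errors coming from the deviations of the others. Our contribution is to observe that, for at least one player, the total error is small enough to be absorbed in that player's own deviations. To our knowledge, this argument has not been used for Rosen's game before.

Section \ref{prelim} fixes the terminology and records an elementary property of pseudo-continuous functions. Section \ref{game} describes the game, recalls how the theorem was proved, and gives the new proof. Section \ref{classical} relates it to classical games.

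\section{Definitions, notation and a preliminary result}\label{prelim}

Throughout, $\|\cdot\|$ is the $\ell^1$ norm, that is, the sum of the absolute values of the coordinates. The open ball with centre $a$ and radius $r$ for this norm is $B(a,r)$. We call a function $f:\R^n\to\R$
\begin{itemize}
\item \emph{quasi-convex} when $f(x)\leq\max_i f(y_i)$ whenever $x$ is a convex combination of finitely many points $y_i$ (by induction, it is equivalent to require this for two points);
\item \emph{pseudo-continuous} when, for every $c\in\R^n$, both sets $\{x: f(x)<f(c)\}$ and $\{x: f(x)>f(c)\}$ are open.
\end{itemize}
The two openness conditions are the upper and lower pseudo-continuity of \cite{MS,CC}. Continuous functions satisfy both.

We use Brouwer's theorem \cite{Brouwer} in its usual form.

\begin{theorem}[Brouwer]\label{Brouwer}
Every continuous map from a non-empty compact convex subset of $\R^n$ into itself has a fixed point.
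\end{theorem}

The next proposition says that a strict improvement survives small changes of the starting point and of the step. It restates a known property of pseudo-continuous functions, see \cite{MS}, and we include the proof.

\begin{proposition}\label{stable}
Let $f:\R^n\to\R$ be pseudo-continuous and let $f(a+d)<f(a)$. Then there is $r>0$ such that
\[
f(x+e)<f(x)\quad\mbox{for all }x\in B(a,r)\mbox{ and all }e\in B(d,r).
\]
\end{proposition}
\begin{proof}
Put $b=a+d$. If some $c$ satisfies $f(b)<f(c)<f(a)$, let $U=\{f>f(c)\}$ and $V=\{f<f(c)\}$. Otherwise let
\[
U=\{f>f(b)\}=\{f\geq f(a)\}\quad\mbox{and}\quad V=\{f<f(a)\}=\{f\leq f(b)\}.
\]
In both cases $U$ and $V$ are open, $a\in U$, $b\in V$, and $f(y)<f(x)$ for all $x\in U$ and $y\in V$. Choose $r$ with $B(a,r)\subset U$ and $B(b,2r)\subset V$.
\end{proof}

\section{The game with a shared constraint}\label{game}

The players form a finite non-empty set $N$. Player $\nu$ controls the block $x^\nu\in\R^{n_\nu}$ of the profile $x=(x^\nu,x^{-\nu})\in\R^n=\prod_{\mu\in N}\R^{n_\mu}$, and has a loss function $\theta_\nu:\R^n\to\R$. The steps that this player can take alone form the subspace
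\[
E_\nu:=\{d\in\R^n:~d^{-\nu}=0\}.
\]
Since different players control different coordinates, the $\ell^1$ norm satisfies
\begin{equation}\label{additive}
\Big\|\sum_{\nu\in N}v_\nu\Big\|=\sum_{\nu\in N}\|v_\nu\|\quad\mbox{whenever }v_\nu\in E_\nu\mbox{ for every }\nu.
\end{equation}

In Rosen's game the profile is confined to a set $X\subset\R^n$. A point $a\in X$ is a \emph{generalized Nash equilibrium} when
\[
\theta_\nu(a)\leq\theta_\nu(a+d)\quad\mbox{for all }\nu\in N\mbox{ and all }d\in E_\nu\mbox{ with }a+d\in X.
\]

\subsection{Known existence results}

The first existence result is Theorem 1 of \cite{Rosen}, which we give in the setting of \cite{CC}.

\begin{theorem}[Rosen]\label{TR}
Let $X\subset\R^n$ be non-empty, compact and convex. Suppose that every $\theta_\nu$ is continuous and that $\theta_\nu(\cdot,x^{-\nu})$ is convex for every $x^{-\nu}$. Then the game has a generalized Nash equilibrium.
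\end{theorem}

It is a special case of Theorem 4.6 of \cite{CC}, the result that we are going to prove.

\begin{theorem}[Calder\'on and Cotrina]\label{main}
Let $X\subset\R^n$ be non-empty, compact and convex. Suppose that every $\theta_\nu$ is pseudo-continuous and that $\theta_\nu(\cdot,x^{-\nu})$ is quasi-convex for every $x^{-\nu}$. Then the game has a generalized Nash equilibrium.
\end{theorem}

The proof in \cite{CC} replaces the losses by continuous ones, by means of Scalzo's representation theorem \cite{Scalzo}, and then quotes the main theorem of \cite{BCC}. That theorem rests on the map $T(x)=\prod_\nu G_\nu(x)$, where $G_\nu(x)$ is the convex hull of the unit normals at $x^\nu$ to the set of strategies that player $\nu$ strictly prefers. A separation theorem shows that $T$ has non-empty values. The preferred sets are shown to vary lower semicontinuously, so that their normal cones have a closed graph and $T$ is upper semicontinuous. An existence theorem for set-valued variational inequalities \cite[Theorem 9.9]{Aubin} then provides a candidate. Finally, pointedness of the normal cones is used to prove that the candidate is an equilibrium. The proof in \cite{SV} needs no numerical representation, but keeps the other steps. None of these steps occurs below.

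\subsection{A direct proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that there is no equilibrium. Then for each $a\in X$ there are a player $\nu$ and a step $d\in E_\nu$ with $a+d\in X$ and $\theta_\nu(a+d)<\theta_\nu(a)$, and Proposition \ref{stable} provides a radius $r>0$. By compactness, finitely many of the resulting balls $B(a_i,r_i)$ cover $X$. The corresponding players $\nu_i$ and steps $d_i\in E_{\nu_i}$ satisfy $a_i+d_i\in X$ and
\begin{equation}\label{improve}
\theta_{\nu_i}(x+e)<\theta_{\nu_i}(x)\quad\mbox{for all }x\in B(a_i,r_i)\mbox{ and all }e\in B(d_i,r_i).
\end{equation}
The weights $w_i(x):=\max\{0,\,r_i-\|x-a_i\|\}$ have a positive sum on $X$, so
\begin{equation}\label{F}
F(x):=\frac{\sum_i w_i(x)\,(a_i+d_i)}{\sum_i w_i(x)}
\end{equation}
maps the convex set $X$ continuously into itself. By Theorem \ref{Brouwer}, it has a fixed point $x$.

Keep only the indices for which $w_i:=w_i(x)$ is positive, so that $\|x-a_i\|<r_i$, and let $I_\nu$ consist of those with $\nu_i=\nu$. By \eqref{additive} and the equation $F(x)=x$,
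\[
\sum_{\nu\in N}\Big\|\sum_{i\in I_\nu}w_id_i\Big\|
=\Big\|\sum_i w_id_i\Big\|
=\Big\|\sum_i w_i(x-a_i)\Big\|
<\sum_{\nu\in N}\sum_{i\in I_\nu}w_ir_i.
\]
Hence some player $\nu$ satisfies $\|\sum_{i\in I_\nu}w_id_i\|<\sum_{i\in I_\nu}w_ir_i$. For this player $I_\nu$ is non-empty, and the vector
\[
u:=\frac{\sum_{i\in I_\nu}w_id_i}{\sum_{i\in I_\nu}w_ir_i}\in E_\nu
\]
has norm less than $1$. The corrected steps $e_i:=d_i-r_iu$, for $i\in I_\nu$, therefore satisfy
\[
e_i\in E_\nu\cap B(d_i,r_i)\quad\mbox{and}\quad\sum_{i\in I_\nu}w_ie_i=0.
\]
Thus $x$ is a convex combination of the points $x+e_i$, which differ from $x$ only in the block of player $\nu$. Quasi-convexity and \eqref{improve} give
\[
\theta_\nu(x)\leq\max_{i\in I_\nu}\theta_\nu(x+e_i)<\theta_\nu(x),
\]
a contradiction.
\end{proof}

\begin{remark}
We comment on what the proof uses.
\begin{enumerate}
\item The points $x+e_i$ may lie outside $X$. This is why the sections of $X$ need no continuity property. It is legitimate because, as in \cite{BCC,CC}, the hypotheses on $\theta_\nu$ hold on all of $\R^n$. It is also unavoidable: in the model of Banks and Duggan \cite{BD}, where preferences are given only on feasible profiles, T\'obi\'as \cite{Tobias} showed that an equilibrium may fail to exist.

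\item Finite dimension is used only in Brouwer's theorem, and $F$ maps the polytope $\co\{a_i+d_i\}_i\subset X$ into itself. Applying Theorem \ref{Brouwer} on that polytope, and taking $\|x\|=\sum_\nu\|x^\nu\|$, we see that Theorem \ref{main} holds when each $\R^{n_\nu}$ is replaced by an arbitrary real normed space.

\item The losses enter only through the sets $P_\nu(x)=\{y^\nu:\theta_\nu(y^\nu,x^{-\nu})<\theta_\nu(x)\}$. To obtain \eqref{improve} for $x\in X$ and $e\in E_{\nu_i}$, which is all we use, it suffices that each $P_\nu$ have an open graph in $X\times\R^{n_\nu}$. The final contradiction needs only $x^\nu\notin\co P_\nu(x)$. So the proof applies to any preferences with these two properties, which are those of Shafer and Sonnenschein \cite{SS}. Compare \cite[Theorem 3.2]{SV}.
\end{enumerate}
\end{remark}

\section{Classical game approach}\label{classical}

Calder\'on and Cotrina also showed \cite[Theorem 3.8]{CC} that Theorem \ref{TR} follows from the classical existence theorem for games on product sets, which we recall from \cite[Theorem 3.1]{CC}. It is the case of constant constraints in the theorem of Arrow and Debreu.

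\begin{theorem}[Debreu, Glicksberg, Fan]\label{DGF}
Let $X=\prod_{\nu\in N}K_\nu$, where the sets $K_\nu\subset\R^{n_\nu}$ are non-empty, compact and convex. Suppose that every $\theta_\nu$ is continuous and that $\theta_\nu(\cdot,x^{-\nu})$ is quasi-convex for every $x^{-\nu}$. Then the game has an equilibrium.
\end{theorem}

Their reduction is short, and it produces an equilibrium of Rosen's game from one of a two-player game. However, it adds the losses together and so relies on their convexity. For quasi-convex losses they pass through the variational inequality of \cite{BCC} and a three-player game of Yu \emph{et al.} \cite{YWY}, see \cite[Remark 3.9]{CC}. Our argument by contradiction needs only two players in this case as well. It suffices to obtain the fixed point by the familiar device of making one player imitate the other, as in \cite[Proposition 3.7]{CC}.

\begin{corollary}
The case of Theorem \ref{DGF} with two players and convex losses implies Theorem \ref{main}, and hence Theorem \ref{TR}.
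\end{corollary}
\begin{proof}
Brouwer's theorem served only to find a fixed point of the map $F$ in \eqref{F}. Let two players choose $x\in X$ and $y\in X$ independently, with respective losses
\[
g_1(x,y):=\|x-y\|\quad\mbox{and}\quad g_2(x,y):=\Big\|\sum_i w_i(x)\,(y-a_i-d_i)\Big\|.
\]
Both functions are continuous on $\R^n\times\R^n$, $g_1$ is convex in $x$, and $g_2$ is convex in $y$. For $x\in X$ we have $g_2(x,y)=\|y-F(x)\|\sum_i w_i(x)$, where the sum is positive and $F(x)\in X$. An equilibrium therefore satisfies $x=y$ and $y=F(x)$.
\end{proof}

\section*{Conclusions}

Existence of equilibria in Rosen's game, under pseudo-continuity and quasi-convexity, follows from one application of Brouwer's theorem to a weighted average of profitable deviations. The shared constraint costs one additional inequality, which selects a player whose deviations can be corrected so as to cancel. The results for unbounded sets in \cite[Theorems 5.2 and 5.3]{CC} are derived there from Theorem \ref{main} by truncation, so they too no longer depend on variational inequalities.

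\begin{thebibliography}{99}

\bibitem{AD}
K.~J. Arrow and G.~Debreu.
\newblock Existence of an equilibrium for a competitive economy.
\newblock {\em Econometrica}, 22(3):265--290, 1954.

\bibitem{Aubin}
J.-P. Aubin.
\newblock {\em Optima and Equilibria}.
\newblock Graduate Texts in Mathematics 140. Springer, Berlin, 2nd edition, 1998.

\bibitem{AuDu}
D.~Aussel and J.~Dutta.
\newblock Generalized Nash equilibrium problem, variational inequality and quasiconvexity.
\newblock {\em Oper. Res. Lett.}, 36(4):461--464, 2008. Addendum, 42(6):398, 2014.

\bibitem{BD}
J.~S. Banks and J.~Duggan.
\newblock Existence of Nash equilibria on convex sets.
\newblock Working paper, 2001.

\bibitem{Brouwer}
L.~E.~J. Brouwer.
\newblock \"Uber Abbildung von Mannigfaltigkeiten.
\newblock {\em Math. Ann.}, 71:97--115, 1911.

\bibitem{Browder}
F.~E. Browder.
\newblock The fixed point theory of multi-valued mappings in topological vector spaces.
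\newblock {\em Math. Ann.}, 177:283--301, 1968.

\bibitem{BCC}
O.~Bueno, C.~Calder\'on, and J.~Cotrina.
\newblock A note on coupled constraint Nash games.
\newblock arXiv:2201.04262, 2022.

\bibitem{CC}
C.~Calder\'on and J.~Cotrina.
\newblock The generalized Nash game proposed by Rosen.
\newblock arXiv:2307.03532, 2023.

\bibitem{FFP}
F.~Facchinei, A.~Fischer, and V.~Piccialli.
\newblock On generalized Nash games and variational inequalities.
\newblock {\em Oper. Res. Lett.}, 35(2):159--164, 2007.

\bibitem{MMT}
A.~McLennan, P.~K. Monteiro, and R.~Tourky.
\newblock Games with discontinuous payoffs: a strengthening of Reny's existence theorem.
\newblock {\em Econometrica}, 79(5):1643--1664, 2011.

\bibitem{MS}
J.~Morgan and V.~Scalzo.
\newblock Pseudocontinuous functions and existence of Nash equilibria.
\newblock {\em J. Math. Econ.}, 43(2):174--183, 2007.

\bibitem{Nash}
J.~Nash.
\newblock Non-cooperative games.
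\newblock {\em Ann. Math.}, 54(2):286--295, 1951.

\bibitem{NI}
H.~Nikaid\^o and K.~Isoda.
\newblock Note on noncooperative convex games.
\newblock {\em Pacific J. Math.}, 5:807--815, 1955.

\bibitem{Reny}
P.~J. Reny.
\newblock On the existence of pure and mixed strategy Nash equilibria in discontinuous games.
\newblock {\em Econometrica}, 67(5):1029--1056, 1999.

\bibitem{Rosen}
J.~B. Rosen.
\newblock Existence and uniqueness of equilibrium points for concave $n$-person games.
\newblock {\em Econometrica}, 33(3):520--534, 1965.

\bibitem{Scalzo}
V.~Scalzo.
\newblock Pseudocontinuity is necessary and sufficient for order-preserving continuous representations.
\newblock {\em Real Anal. Exchange}, 34(1):239--248, 2009.

\bibitem{SS}
W.~Shafer and H.~Sonnenschein.
\newblock Equilibrium in abstract economies without ordered preferences.
\newblock {\em J. Math. Econ.}, 2(3):345--348, 1975.

\bibitem{SV}
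A.~Sultana and S.~Valecha.
\newblock Variational reformulation of generalized Nash equilibrium problems with non-ordered preferences.
\newblock arXiv:2302.08702, 2023.

\bibitem{Tobias}
\'A.~T\'obi\'as.
\newblock Equilibrium non-existence in generalized games.
\newblock {\em Games Econ. Behav.}, 135:327--337, 2022.

\bibitem{YWY}
J.~Yu, N.-F. Wang, and Z.~Yang.
\newblock Equivalence results between Nash equilibrium theorem and some fixed point theorems.
\newblock {\em Fixed Point Theory Appl.}, 2016:69, 2016.

\end{thebibliography}

\end{document}
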